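# THE SIZE OF GENERALIZED MOMENT CLASSES OF UNIMODAL PRIORS

Claude

*Autonomous unpublished manuscript*

Betrò and Guglielmi (1996) bound posterior expectations by finite linear programs, and treat unimodal priors on the line by placing generalized moment conditions on a mixing measure. This paper asks how large such a program must be for priors on a $d$-dimensional cube with convex level sets and a given mode. When densities are matched within their interval enclosures of radius $h$, size $O(h^{-6})$ suffices in the plane, while for each fixed $d\ge3$ the least size is $\exp(h^{-(d-2)/2+o(1)})$. Unconstrained mixtures of components peaked at the mode need the exponent $(d-1)/2$, so the conditions save exactly one dimension. For priors of bounded height and a likelihood bounded away from zero and infinity, matching the extrema of all posterior expectations of functions bounded by one to accuracy $\epsilon$ takes polynomial size in the plane, and size at least $\exp(c\epsilon^{-1/4})$ when $d\ge3$.

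*AMS subject classification.* Primary 62F15; secondary 62F35, 90C05, 52A27.

*Key words.* Bayesian robustness, generalized moment conditions, multivariate unimodality, extended formulations.

**1. Introduction.** One attraction of generalized moment classes is that they absorb shape restrictions. Betrò and Guglielmi (1996) observe that conditions $\int H_i\,d\pi\le\alpha_i$ keep their form when $\pi$ is a mixture and the conditions are read on the mixing measure. By Khintchine's theorem this covers unimodal priors on the line. A change of measure and a discretization then lead to finite linear programs.

The discretization makes sense in any dimension, but this treatment of unimodality is one dimensional. A density with convex level sets (Anderson, 1955) is a mixture of uniform densities on convex sets (see Dharmadhikari and Jogdeo, 1976), and these sets form an infinite dimensional family. Computable bounds have been obtained by fixing the shapes of the sets (Bose, 1994), or by asking only for conditions along rays (Van Parys *et al.*, 2016). Generalized moment conditions offer another possibility: to mix *pieces* of convex sets, and to let the conditions force the pieces to fit together. We determine how much can be gained in this way.

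The closest earlier work concerns the search for a convex set of largest weight among weighted points. This takes cubic time in the plane (Bautista-Santiago *et al.*, 2011) and is NP-hard in space (Abam *et al.*, 2022). Our planar class is a linear programming form of the former algorithm, in the manner of Martin *et al.* (1990). From the latter paper we take the idea of placing forbidden points between the vertices of a polytope. Those results give neither an unconditional lower bound nor a rate in terms of the resolution. For $d\ge3$ we obtain both, together with a construction attaining the rate up to a logarithmic factor in the exponent. The combinatorial lower bounds which we transfer to priors are due to Göös *et al.* (2018) and Razborov (1992).

In Section 2 we formulate the problem and state the results. Section 3 reduces the upper bounds to the description of certain families of convex sets, which is carried out in Section 4 for the plane and in Section 5 for higher dimensions. Section 6 encodes Boolean circuits in convex sets, and the lower bounds follow in Sections 7 and 8.

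**2. The problem.** Let $\Theta=[-1,1]^d$, $d\ge2$, and let $B$ be the closed Euclidean unit ball. Densities are left unnormalized and vanish outside $\Theta$. For a likelihood $l$, write
$$F_g(f)=\int glf\Big/\int lf .$$

Let $\mathcal K$ be the family of compact convex subsets of $\Theta$ containing $0$, with the Hausdorff metric. A function $f\ge0$ is *unimodal* if $f\le f(0)<\infty$ and $\{f\ge s\}\in\mathcal K$ for $0<s\le f(0)$. Integrating over the levels shows that such an $f$ belongs to
$$\mathcal U=\Big\{\int_{\mathcal K}1_K\,\lambda(dK):\ \lambda\text{ a finite Borel measure}\Big\}.$$
Note that $f(0)=\lambda(\mathcal K)$. Mixing does not enlarge the range of $F_g$, so nothing is lost in admitting all of $\mathcal U$.

A *finite generalized moment class* is a set
$$\Gamma=\Big\{\sum_{j=1}^k\nu_j\phi_j:\ \nu_j\ge0,\ \ \sum_{j=1}^k\beta_{ij}\nu_j\le0,\ i=1,\dots,m\Big\},\tag{1}$$
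where the *components* $\phi_j$ are bounded nonnegative Borel functions with positive integrals. Its *size* is $k+m$. This is the homogeneous form (10) of Betrò and Guglielmi, for a finite mixing space. The supremum of $F_g$ over $\Gamma$ is the value of a linear program with $k$ variables and $m+1$ constraints. Components and conditions may be chosen freely.

Our first measure of accuracy is the enclosure of interval analysis. Put
$$[f]_h=\Big\{f':\ \inf_{\theta+hB}f\le f'(\theta)\le\sup_{\theta+hB}f\ \text{ for all }\theta\Big\}.$$
We say that $\Gamma$ *represents unimodality at resolution $h$* if the following hold:

R1: for every unimodal $f$, the enclosure $[f]_h$ meets $\Gamma$.

R2: for every $f\in\Gamma$, the enclosure $[f]_h$ meets $\mathcal U$.

Let $N_d(h)$ be the least size of such a class. Let $N_d^0(h)$ be the least size when $m=0$ and every component attains its maximum at $0$, as in Khintchine's representation.

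THEOREM 1. *There are positive constants $c,C$, depending only on $d$, such that for all sufficiently small $h$:*

*(a) $N_2(h)\le Ch^{-6}$;*

*(b) for $d\ge3$,*
$$c\,h^{-(d-2)/2}\le\log N_d(h)\le C\,h^{-(d-2)/2}\log(1/h);$$

*(c) for $d\ge2$, $\ c\,h^{-(d-1)/2}\le\log N_d^0(h)\le C\,h^{-(d-1)/2}$.*

*The upper bounds are attained by classes contained in $\mathcal U$.*

An enclosure allows no error where a density is locally constant. The next result shows that the difference between two and three dimensions persists when only posterior expectations matter. Fix $M\ge2^{1-d}$ and a Borel likelihood with $0<\inf_\Theta l\le\sup_\Theta l<\infty$. Let
$$\mathcal U_M=\Big\{f\in\mathcal U:\ 0<f(0)\le M\int f\Big\}$$
be the priors of height at most $M$. Let $N_d'(\epsilon)$ be the least size of a class (1) such that
$$\Big|\sup_{\Gamma\setminus\{0\}}F_g-\sup_{\mathcal U_M}F_g\Big|\le\epsilon\quad\text{for all Borel }g\text{ with }|g|\le1.\tag{2}$$

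THEOREM 2. *There are positive constants $c,C$, depending only on $d$, $M$ and the bounds on $l$, such that for all sufficiently small $\epsilon$ we have $N_2'(\epsilon)\le C\epsilon^{-6}$ and, for $d\ge3$,*
$$c\,\epsilon^{-1/4}\le\log N_d'(\epsilon)\le C\,\epsilon^{-(d-2)/2}\log(1/\epsilon).$$

Below, $c$ and $C$ may change from line to line.

**3. Approximation by finitely many convex sets.** Call a finite family $\mathcal P\subset\mathcal K$ an *$h$-cover* if each $K\in\mathcal K$ satisfies $K\subset P\subset K+hB$ for some $P\in\mathcal P$.

LEMMA 1. *Suppose that a class $\Gamma$ is the cone generated by the indicators of the members of an $h$-cover. Then $\Gamma$ satisfies R1 and R2. After one further condition is added, it satisfies (2) with $\epsilon=Ch$.*

PROOF. Since $\Gamma\subset\mathcal U$, R2 holds. Order $\mathcal P$, and let $P(K)$ be its first member suitable for $K$; this is a Borel map. For unimodal $f$ put
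$$f'=\int_0^{f(0)}1_{P(\{f\ge s\})}\,ds\in\Gamma .$$
Then $f'\ge f$. If $\theta\in P(\{f\ge s\})$ then $s\le\sup_{\theta+hB}f$, so $f'(\theta)\le\sup_{\theta+hB}f$. This gives R1.

Now add the linear condition $f(0)\le M\int f$, so that the nonzero members of the class lie in $\mathcal U_M$. Given $f=\int1_K\,d\lambda\in\mathcal U_M$ with $\int f=1$, put $f'=\int1_{P(K)}\,d\lambda$. Then $f'\ge f$ and $f'(0)=f(0)$, so $f'$ is in the class. Steiner's formula gives $\int(f'-f)\le CMh$, whence $|F_g(f')-F_g(f)|\le Ch$. ∎

By Bronshtein (1976), $\mathcal K$ has an $h/2$-net with at most $\exp(Ch^{-(d-1)/2})$ members. Enlarging them by $(h/2)B$ and intersecting with $\Theta$ gives an $h$-cover. Taking its indicators as components proves the upper bound in Theorem 1(c). For the other upper bounds we need covers whose cones have shorter descriptions.

**4. The plane.** Let $V$ be the grid of mesh $1/\lceil2/h\rceil$ in $\Theta$. The convex polygons with vertices in $V$ and with $0$ in their interior form an $h$-cover: given $K$, take the convex hull of the closed grid squares meeting it.

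An *edge* is a pair $e=(p,q)$ of points of $V$ with $\det(p,q)>0$. Let $\alpha(e)\in[0,2\pi)$ be the direction of $q-p$. Let $\phi_e$ be the indicator of the triangle $0pq$ with the side $[0,q]$ removed, except that $\phi_e(0)$ is the angle of the triangle at $0$ divided by $2\pi$. The $\phi_e$ along the boundary of one of our polygons then add up to its indicator everywhere.

For each $o\in V$ and each edge $e$, take a variable $\nu_{o,e}\ge0$ with component $\phi_e$. For every $o$ and every $q\ne o$, require that the total weights $\nu_{o,e}$ of the edges entering and leaving $q$ be equal, and that
$$\sum_{e\text{ leaves }q,\ \alpha(e)\le\alpha}\nu_{o,e}\ \le\sum_{e\text{ enters }q,\ \alpha(e)<\alpha}\nu_{o,e}\tag{3}$$
for each direction $\alpha$ of an edge leaving $q$. The size is $O(|V|^3)=O(h^{-6})$.

LEMMA 2. *This class is the cone generated by the indicators of the polygons.*

PROOF. Traverse a polygon counterclockwise from its leftmost lowest vertex $o$. The directions increase strictly, so unit weights on its edges satisfy the conditions.

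Conversely, fix a feasible $\nu$ and a vertex $o$. By (3), the quantile coupling at $q\ne o$ sends the weight of each entering edge to leaving edges of strictly larger direction. These couplings form a flow in an acyclic network whose nodes are the edges. Its sources leave $o$ and its sinks enter $o$.

Decompose the flow into paths. Each path is a closed polygonal line with strictly increasing directions in $[0,2\pi)$, and it has $0$ strictly to the left of every edge. It therefore bounds a convex polygon with $0$ in its interior. ∎

With Lemma 1, this proves the planar assertions of both theorems.

**5. Three or more dimensions.** We approximate a convex set only along the walls of a dyadic subdivision, and in such a way that the two sides of a wall can afterwards be treated independently.

We use the theorem of Dudley (1974): a compact convex subset of $\mathbb R^n$ of diameter at most $r$ lies in an intersection of at most $C(1+r/\eta)^{(n-1)/2}$ halfspaces, which in turn lies in its $\eta$-neighbourhood.

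LEMMA 3. *For $0<\eta_*<1$ there is a family $\mathcal H$ of at most $C\eta_*^{-d}$ closed halfspaces, all containing $B_0=(\eta_*/4)B$, with the following property. Let $A\ni0$ be compact and convex, let $W\subset\Theta$ be a $(d-1)$-dimensional cube of side $r$, and let $\eta\ge\eta_*$. Then there are at most $C(1+r/\eta)^{(d-2)/2}$ members of $\mathcal H$, each containing $A\cap\Theta$, whose intersection meets $W$ only within $A+3\eta B$.*

PROOF. Let $A'=A+\eta B$. We first find halfspaces $H'\supset A'$, not necessarily in $\mathcal H$. If $A'$ misses $W$, one separating halfspace suffices.

Otherwise apply Dudley's theorem, in the hyperplane of $W$, to the $\eta$-neighbourhood of $A'\cap W$. We obtain halfspaces $G$ of that hyperplane, with $A'\cap W$ in their relative interiors and with intersection in $A+3\eta B$. Discard those containing $W$. For each remaining $G$, the compact convex set $W\setminus\operatorname{int}G$ misses $A'$. Separating the two gives $H'\supset A'$ with $H'\cap W\subset G$.

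Write $H'=\{\langle u,\theta\rangle\le b\}$ with $|u|=1$, so that $\eta\le b\le\sqrt d$. Replace $u$ by a nearest point of a fixed $\eta_*/(4\sqrt d)$-net of the sphere. Replace $b$ by the largest multiple of $\eta_*/4$ not exceeding $b-\eta/2$. The resulting halfspace $H$ contains $B_0$ and $A\cap\Theta$, and $H\cap\Theta\subset H'$. At most $C\eta_*^{-d}$ halfspaces can arise in this way. ∎

Consider the tree of closed dyadic subcubes of $\Theta$, those of level $j$ having side $2^{1-j}$. Its leaves are at the first level $J\ge1$ at which the diameter is at most $h/2$. Throughout, $\partial Q$ is the boundary *relative to* $\Theta$. Put
$$\eta_j=\frac{h\,2^{-j/2}}{24},\qquad\eta_*=\eta_J,\qquad n_j=\Big\lceil C_1\big(2^{-j/2}/h\big)^{(d-2)/2}\Big\rceil,$$
with $C_1$ large enough to cover $d$ applications of Lemma 3 at level $j$. Since $d\ge3$,
$$3\sum_j\eta_j<h/2,\qquad\sum_{j<J}n_j\le Ch^{-(d-2)/2},\qquad\log|\mathcal H|\le C\log(1/h).\tag{4}$$

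Attach to each cube of level $j<J$ a list of at most $n_j$ members of $\mathcal H$. The *history* of a cube $Q$ is the sequence of lists of its strict ancestors, and $D_Q$ is the intersection of $\Theta$ with all halfspaces in that history. The list of $Q$ is *admissible* if
$$D_Q\cap\partial Q\subset H\quad\text{for every }H\text{ in the list of }Q.\tag{5}$$
A *labelling* is an assignment of admissible lists to all cubes of level less than $J$.

LEMMA 4. *Every labelling determines a set $P\in\mathcal K$ containing $B_0$, with $P\cap Q=D_Q\cap Q$ for every leaf $Q$. These sets form an $h$-cover.*

PROOF. Start with $P=\Theta$ and subdivide the cubes one at a time. We keep $P$ convex, with $P\cap Q=D_Q\cap Q$ for each cube of the current subdivision.

To subdivide $Q$, take the halfspaces $H$ of its list in turn. The set $P\setminus H$ is convex, hence connected, and by (5) it misses $\partial Q$. So it either lies in $Q\setminus\partial Q$ or misses $Q$. In the first case replace $P$ by $P\cap H$; in the second leave $P$ unchanged. In both cases $P\cap Q$ has been intersected with $H$, and no other cube of the subdivision is affected. The final $P$ is the intersection of $\Theta$ with some members of $\mathcal H$. This proves the first assertion.

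Given $K$, let $A_j=K+3(\eta_0+\dots+\eta_{j-1})B$. For $Q$ of level $j$, form its list by applying Lemma 3, with $A_j$ and $\eta_j$, to the $d$ walls which bisect $Q$. We claim that
$$D_Q\cap\partial Q\subset A_j .$$
At the root $\partial Q$ is empty. If the claim holds for $Q$, then the list of $Q$ is admissible, because its members contain $A_j\cap\Theta$. The claim then passes to the children, whose boundaries lie in the union of $\partial Q$ and the $d$ walls.

All the chosen halfspaces contain $K$, so $K\subset P$. If $\theta\in P$ lies in the leaf $Q$, the segment from $\theta$ to $0$ lies in $P$ and meets $\partial Q$. It does so at a point of $A_J$ within $h/2$ of $\theta$. By (4), $P\subset K+hB$. ∎

It remains to write the cone in the form (1). Take a variable $\nu_{Q,\omega}\ge0$ for every leaf $Q$ and every history $\omega$ of $Q$ made of admissible lists. Choose Borel sets $\tilde Q\subset Q$ partitioning $\Theta$, and use the components
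$$\phi_{Q,\omega}=1_{(D_Q\cap\tilde Q)\setminus B_0}+2^{-dJ}1_{B_0},$$
with $D_Q$ computed from $\omega$. For any labelling, the components selected at the $2^{dJ}$ leaves add up to $1_P$.

For any two leaves, require that their weights induce the same measure on the lists of their common ancestors. Every nonnegative combination of labellings satisfies these conditions.

Conversely, take a nonzero solution and normalize its total weight at each leaf to one. Generate a random labelling from the root down, drawing the list of each cube from its conditional law given its history. This law is the same for all leaves below the cube, so the history of each leaf $Q$ has law $\nu_{Q,\cdot}$. The class is thus exactly the cone generated by the sets $P$.

Its size is at most $3\cdot4^{dJ}(|\mathcal H|+1)^{\sum n_j}$. By (4) and Lemma 1, all the upper bounds are proved.

**6. Circuits in convex sets.** The *nonnegative rank* of a matrix is the least number of nonnegative matrices of rank one which add up to it. The following principle is due to Yannakakis (1991).

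LEMMA 5. *Let $\Gamma_0$ be the intersection of a class of size $N$ with a linear space of functions. If the linear functionals $\psi_a$ are nonnegative on $\Gamma_0$ and $f_b\in\Gamma_0$, then the matrix $(\psi_a(f_b))$ has nonnegative rank at most $N$.*

PROOF. The linear space pulls back to a subspace of the weights $\nu$. On this subspace, Farkas' lemma writes each $\psi_a$ as a nonnegative combination of the $N$ slacks in (1). Evaluate at a feasible weight vector of each $f_b$. ∎

Let $\Lambda\subset\mathbb R^{d-1}$ be the product of the triangular lattice of side one with $\mathbb Z^{d-3}$; for $d=2$ let $\Lambda=\mathbb Z$. A *lattice graph of radius $R\ge1$* has vertices $u\in\Lambda$ with $|u|\le R$, and some of the pairs at distance one as edges. A set of vertices is *stable* if it contains no edge.

We place such a graph on a paraboloid. Fix $0<\gamma\le1/4$, and for $\theta=(\theta',\theta_d)$ put
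$$x=\frac{R\theta'}{\gamma},\qquad t=\frac{4dR^2}{\gamma^2}\Big(\frac12-\theta_d\Big),\qquad s=t-|x|^2 .$$
The coordinates $(x,t)$ are affine, and $s\ge1$ on $\Theta\cap\{\theta_d\le1/8\}$. For a vertex $u$, and for an edge $e$ with midpoint $c_e$, define the *patches*
$$\begin{aligned}V_u&=\{|x-u|\le0.01,\ |s|\le0.01\},\\V_e^+&=\{|x-c_e|\le0.01,\ |s-5/4|\le0.01\},\\V_e^-&=\{|x-c_e|\le0.03,\ |s-3/8|\le0.03\}.\end{aligned}$$
Let $\theta_u,\theta_e^+,\theta_e^-$ be their centres in the coordinates $(x,s)$.

Distinct edges have midpoints at distance at least $1/2$, so the patches are disjoint. They lie in $\{|\theta'|\le2\gamma,\ 1/4\le\theta_d\le3/4\}$. Each contains a Euclidean ball of radius $c\gamma^2R^{-2}$ about its centre. All the $V_u$ and $V_e^+$ have the same volume, a constant multiple of $(\gamma/R)^{d+1}$.

LEMMA 6. *(i) If $e=uw$, then $\frac7{16}V_u+\frac7{16}V_w+\frac18V_e^+\subset V_e^-$, and $\frac7{16}\theta_u+\frac7{16}\theta_w+\frac18\theta_e^+=\theta_e^-$.*

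*(ii) For a stable set $I$, let $K_I\in\mathcal K$ be the convex hull of $\Theta\cap\{s\ge1\}$ and the $V_u$, $u\in I$. Then $K_I$ contains every $V_e^+$. It misses every $V_e^-$, and every $V_w$ with $w\notin I$.*

PROOF. A convex combination of points $(x_i,s_i)$, with weights $\lambda_i$, has
$$x=\sum\lambda_ix_i,\qquad s=\sum\lambda_is_i+\sum\lambda_i|x_i-c_e|^2-|x-c_e|^2 .$$
At the centres, $x=c_e$ and $s=5/32+7/32=3/8$. Within the patches, $x$ changes by at most $0.01$ and $s$ by less than $0.021$. This proves (i).

For (ii), the function $\zeta_z=s+|x-z|^2$ is affine in $\theta$. Let $w\notin I$ and $|z-w|\le1/4$. Then $\zeta_z\ge1$ on $\{s\ge1\}$, and $\zeta_z\ge0.74^2-0.01>1/2$ on $V_u$ for $u\in I$. Hence $\zeta_z>1/2$ on $K_I$.

For $z=w$ we have $\zeta_z<1/2$ on $V_w$. Every edge $e=uw$ has an end $w\notin I$, and for $z=w+(u-w)/4$ we have $\zeta_z\le0.405+0.28^2<1/2$ on $V_e^-$. ∎

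Now let $d\ge3$. A *system* is a lattice graph in which some edges and some triangles are *marked*. A *solution* is a stable set meeting each marked edge and triangle. We read the indicator of a solution as an assignment of bits to the vertices. The use of planar gadgets below is standard; compare Aboulker *et al.* (2019).

LEMMA 7. *Fix a Boolean function, and assign its inputs and outputs to distinct rational points on the boundary of a rhombus with angle $\pi/3$. On any sufficiently fine triangular lattice containing these terminals and the corners, there is a system in the rhombus whose solutions, restricted to the terminals, form exactly the graph of the function.*

PROOF. The ends of a marked edge carry opposite bits. Hence a path of marked edges copies or negates a bit according to its parity. The parity can be changed by replacing an edge with two sides of a lattice triangle. Paths may branch.

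For a NOR gate, let $\omega=e^{i\pi/3}$ and take the lattice points
$$z=0,\quad x=1,\quad\bar x=1+\omega,\quad a=\omega,\quad b=\omega^2,\quad\bar y=\omega^2-1,\quad y=-1 .$$
Mark the triangle $zab$ and the edges $x\bar x$ and $y\bar y$. Add the unmarked edges $zx$, $zy$, $a\bar x$, $b\bar y$. Every choice of the bits $x,y$ extends to a solution, and $z=1$ exactly when $x=y=0$. The points $x,y,z$ are accessible from outside.

Draw a NOR circuit for the function in the rhombus. Replace each crossing by the planar circuit made of three exclusive-or gates (McColl, 1981), each built in the plane from four NOR gates and a negation. On a sufficiently fine lattice, the resulting plane drawing can be traced by the gates and paths above. ∎

We call such a system a *block*. Only finitely many types will be needed, so they can be given a common size. Neighbouring blocks share a bit through a marked edge between two terminals, the negation being absorbed in one of their functions.

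**7. Lower bounds at a given resolution.** Take $\gamma=1/4$ and $R=c_1h^{-1/2}$, with $c_1$ so small that each patch contains the ball of radius $2h$ about its centre. Let $\Gamma$ satisfy R1 and R2.

For a stable set $I$, R1 gives $f_I\in\Gamma\cap[1_{K_I}]_h$. By Lemma 6, $f_I$ is constant on the ball of radius $h$ about each of the points $0,\theta_u,\theta_e^\pm$, with
$$f_I(0)=f_I(\theta_e^+)=1,\qquad f_I(\theta_e^-)=0,\qquad f_I(\theta_u)=1_I(u).\tag{6}$$

Consider first Theorem 1(c). Take all lattice points of norm at most $R$, and no edges. Since $\phi_j\le\phi_j(0)$, (6) forces each component with positive weight in $f_I$ to satisfy $\phi_j(\theta_u)=\phi_j(0)1_I(u)$ for all $u$. As $\phi_j(0)>0$, different sets $I$ need different components. There are at least $2^{cR^{d-1}}$ such sets, and (c) follows.

For (b), take a system of radius $R$. Let $\Gamma_0$ consist of those $f\in\Gamma$ which are constant on each of the above balls and satisfy
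$$f(\theta_e^+)=f(0),\qquad f(\theta_e^-)=0,\qquad\sum_{u\in T}f(\theta_u)=f(0)$$
for all edges $e$ and all marked $T$. It contains $f_I$ for every solution $I$.

Given $f\in\Gamma_0$, R2 provides a mixture $\int1_K\,d\lambda$ with the same values at $0$ and at all centres. Then $\lambda$-almost every $K$ contains all the $\theta_e^+$ and none of the $\theta_e^-$. By Lemma 6(i), the set $\{u:\theta_u\in K\}$ is stable. It meets each marked $T$ at most once, hence almost everywhere exactly once, and so it is a solution.

Consequently, if $\beta_0+\sum\beta_u1_I(u)\ge0$ for all solutions $I$, then $\beta_0f(0)+\sum\beta_uf(\theta_u)\ge0$ on $\Gamma_0$. Lemma 5 now gives:

(7) *The size of $\Gamma$ is at least the nonnegative rank of any matrix obtained by evaluating, at solutions, affine functions which are nonnegative on all solutions.*

We obtain a suitable matrix from Göös *et al.* (2018, Theorem 3 of the arXiv version). A connected graph is *$k$-routable* if it has $2k+1$ nodes such that any collection of disjoint pairs of them can be joined by edge-disjoint paths. Give the nodes labels $\sigma(w)\in\{0,1\}$ with odd sum. Let $a$ and $b$ each assign a string in $\{0,1\}^3$ to every edge, and put
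$$\chi(x,y)=x_1+y_1+x_2y_2+x_3y_3,$$
$$Z(a,b)=\#\Big\{w:\ \sum_{e\ni w}\chi(a_e,b_e)\not\equiv\sigma(w)\pmod2\Big\}-1 .$$
By parity, $Z\ge0$. Their theorem states that, for a $k$-routable graph, $Z$ has nonnegative rank $2^{\Omega(k)}$.

Let $G$ be the grid $\{1,\dots,L\}^{d-1}$ with each edge replaced by $4d+1$ paths of length two. We claim that $G$ is $\lfloor(L^{d-2}-1)/2\rfloor$-routable, using nodes of the first layer in the last coordinate.

By the product bound of Alon *et al.* (1994), every permutation of $\{1,\dots,L\}^{d-2}$ can be carried out in at most $2dL$ rounds, each of which swaps the ends of the edges of a matching. Choose a permutation bringing paired nodes to consecutive places on a Hamiltonian path. Perform $2d$ rounds in each layer, moving all tokens to the next layer in between, and join the pairs in the last layer. The resulting walks use each grid edge at most $4d+1$ times. They therefore yield edge-disjoint paths in $G$, as claimed.

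Now build a system with one block for each grid node $v$. Put the block at position $(v_1,v_2)$ in the triangular plane of $\Lambda$ indexed by the remaining coordinates of $v$. Its inputs are the strings $b_e$ on all paths replacing grid edges at $v$.

Blocks at neighbouring nodes share the strings they have in common. In the first two directions they use facing terminals. Between $v$ and its successor in a direction $j\ge3$, they use terminals at the same place in both blocks, this place being determined by $j$, the parity of $v_j$ and the index of the bit.

For each node $w$ of $G$, all the strings on edges at $w$ are inputs of a single block. Let that block output the indicators of all their possible joint values. The numbers of inputs and outputs of a block depend only on $d$, so after centring the system has radius at most $CL$.

Every solution encodes some $b$, and every $b$ is encoded by a solution. For fixed $a$, the number $Z(a,b)$ is a sum of outputs minus one. So (7) applies to $Z$. Taking $L=\lfloor R/C\rfloor$, we find that the size of $\Gamma$ is at least $\exp(cL^{d-2})\ge\exp(c\,h^{-(d-2)/2})$. This completes the proof of Theorem 1. ∎

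**8. Lower bounds for posterior expectations.** The exact equalities (6) are no longer available, so we replace them by penalties of bounded height. We first take $d=3$.

Form an $n\times n$ array of blocks, of radius $R=Cn$. Row $i$ and column $i$ together make up *line* $i$, which carries one bit. The block $(i,i)$ copies this bit from a terminal $u_i$ to its four sides. Each other block passes on the two bits which reach it. For $i<j$, the block $(i,j)$ also outputs their NAND at a terminal $z_{ij}$. For every $b\subset\{1,\dots,n\}$, choose a solution $I_b$ in which $u_i\in I_b$ exactly when $i\in b$.

Let $\mathcal T$ be the collection of marked edges and triangles. For $a\subset\{1,\dots,n\}$, put
$$c_a(I)=\sum_{i\in a}1_I(u_i)+\sum_{\substack{i,j\in a\\i<j}}1_I(z_{ij})+2\sum_{T\in\mathcal T}|I\cap T|,\qquad t_a=1+\binom{|a|}2+2|\mathcal T| .$$
A vertex lies in at most six edges and six triangles. Thus $c_a(I)=\sum_{u\in I}c_{a,u}$ with $0\le c_{a,u}\le25$.

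Suppose that a stable set $I$ misses $r$ members of $\mathcal T$. Each of them lies in one block or one link, and so concerns at most two lines. Call these lines *broken*. Let $q$ count the unbroken lines $i\in a$ with $u_i\in I$. For any two of these lines, $z_{ij}\notin I$. Hence
$$c_a(I)\le q+2r+\binom{|a|}2-\binom q2+2(|\mathcal T|-r)\le t_a,\tag{8}$$
because $q-\binom q2\le1$. For the solutions,
$$t_a-c_a(I_b)=\tfrac12(|a\cap b|-1)(|a\cap b|-2).\tag{9}$$

Let $v$ be the volume of $V_u$, let $E$ be the set of edges, and put $\kappa=25\cdot8^3$. Define
$$w_a=\sum_uc_{a,u}1_{V_u}+\kappa\sum_{e\in E}\big(1_{V_e^+}-1_{V_e^-}\big),\qquad\tau_a=v\,(t_a+\kappa|E|).$$
We claim that
$$\int_Kw_a\le\tau_a\quad\text{for every compact convex }K.\tag{10}$$

Let $S$ be the set of vertices whose patches meet $K$. The vertex terms contribute at most $v\,c_a(S)$, and each edge contributes at most $\kappa v$. If both ends of $e$ lie in $S$, then Lemma 6(i) shows that $K\cap V_e^-$ contains a translate of $\frac18(K\cap V_e^+)$. Such an edge contributes at most
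$$\kappa(1-8^{-3})v=\kappa v-25v .$$
Deleting one end of each such edge makes $S$ stable, and lowers $c_a$ by at most $25$ per edge. So (10) follows from (8).

The set $K_{I_b}$ has volume greater than $4\ge1/M$. It contains the convex hull of $0$, the $V_e^+$ and the $V_u$ with $u\in I_b$. This hull has volume less than $1/M$ once $\gamma$ is fixed small enough in terms of $M$. A Minkowski combination of the two sets gives an intermediate set $K^b\in\mathcal K$ of volume exactly $1/M$. Then $1_{K^b}\in\mathcal U_M$, and by Lemma 6(ii),
$$\tau_a-\int_{K^b}w_a=v\,(t_a-c_a(I_b)).\tag{11}$$

For $d>3$, carry out this construction in the first three coordinates, with $2^{d-3}M$ in place of $M$. Multiply the sets $K^b$ by $[-1,1]^{d-3}$, and multiply $v$ and $\tau_a$ by $2^{d-3}$. Sections of convex sets are convex, so (10) and (11) remain true. In all cases $v$ is of order $n^{-4}$, and $w_a$ and $\tau_a$ are uniformly bounded.

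Let $g_a=c_0(M\tau_a-w_a)/l$, with the constant $c_0>0$ chosen so that $|g_a|\le1$. For $f\in\mathcal U_M$, (10) gives
$$\int w_af\le\tau_af(0)\le M\tau_a\int f,$$
so $F_{g_a}\ge0$ on $\mathcal U_M$. By (9) and (11),
$$F_{g_a}(1_{K^b})=\tfrac12\mu_b\,(|a\cap b|-1)(|a\cap b|-2),\qquad\mu_b\ge cn^{-4}.$$

Suppose now that $\Gamma$ has size $N$ and satisfies (2). Applying (2) to $-g_a$ shows that $\int(g_a+\epsilon)lf\ge0$ on $\Gamma$.

The posterior densities arising from $\Gamma$ form a compact convex subset of $L^1$. By (2) and the Hahn–Banach theorem, one of them is within $\epsilon$ in $L^1$ of the posterior density of $1_{K^b}$. Call it $lf_b$, where $f_b\in\Gamma$. By Lemma 5, the matrix
$$Y(a,b)=\mu_b^{-1}\int(g_a+\epsilon)\,lf_b$$
has nonnegative rank at most $N$. Moreover,
$$Y\le Cn^4,\qquad Y\ge1\ \text{ if }|a\cap b|=0,\qquad Y\le C\epsilon n^4\ \text{ if }|a\cap b|=1 .$$

We conclude as in Braun *et al.* (2015). Let $n\equiv3\pmod4$, and let $\mathbf P_q$ be the uniform law on pairs of sets of size $(n+1)/4$ with $|a\cap b|=q$. By the main lemma of Razborov (1992), there are absolute constants $\alpha,\delta>0$ such that, for large $n$, every product set $\mathcal R$ satisfies
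$$\mathbf P_1(\mathcal R)\ge\alpha\,\mathbf P_0(\mathcal R)-2^{-\delta n}.$$
A nonnegative matrix of rank one with entries at most $1$ is an average of indicators of product sets. Summing over the $N$ terms of a factorization of $Y$, we obtain
$$C\epsilon n^4\ge\mathbf E_1Y\ge\alpha\,\mathbf E_0Y-CNn^42^{-\delta n}\ge\alpha-CNn^42^{-\delta n}.$$
Choose $n$ of order $\epsilon^{-1/4}$ so that the left side is at most $\alpha/2$. Then $N\ge c\,n^{-4}2^{\delta n}$, which completes the proof of Theorem 2. ∎

**9. Conclusions.** The treatment of unimodality by finite generalized moment classes extends from the line to the plane at polynomial cost. The components are triangles, and (3) compares two distribution functions of the mixing measure. From dimension three on, no choice of components and conditions has polynomial size, under either of our criteria. At a given resolution, the conditions lower the exponent from $(d-1)/2$ to $(d-2)/2$ and no further.

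The lower bounds of Theorem 1 use R1 only for uniform densities on convex sets. The theorem therefore also holds when R1 is required only for upper semicontinuous log-concave densities with mode $0$.

Two gaps remain: the logarithmic factor in Theorem 1(b), and the distance between the exponents in Theorem 2, which are $1/4$ and $1/2$ when $d=3$. We do not claim that either exponent in Theorem 2 is sharp. Recent lower bounds for approximate formulations (arXiv:2612.35578), which we have not used, may help to raise the smaller one.
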